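# Consensus over Noisy Links with Arbitrary Deterministic Delays

Claude

*Autonomous unpublished manuscript*

**Abstract** – *We study consensus with a diminishing stepsize when messages are both noisy and outdated. The weights and delays are deterministic. The noise is a martingale difference sequence with bounded conditional $p$th moments, $1<p\le2$, and the stepsize is summable to the power $p$. For all row-stochastic weights and all delays, however large, we show that the agents reach a consensus almost surely under every such noise if and only if they reach it after every finite collection of link errors. The proof rests on a maximal inequality whose constant does not depend on the delays. For uniformly strongly connected networks, we also give a series test that decides which monotone bounds on the delays guarantee almost sure consensus.*

**Keywords:** Consensus, noisy links, unbounded delays, maximal inequality.

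## 1 Introduction

Networked agents must often settle on one number, such as a clock offset or an estimate, using only messages from their neighbors. These messages are corrupted by the channel, and they may describe a state that the sender has long since left. The usual remedy for the corruption is averaging with a diminishing stepsize $\alpha_k$. Touri and Nedić [1] proved that this leads almost surely to a common random value. They assume doubly stochastic weights that are bounded below, strong connectivity over periods of fixed length, independent noise of bounded variance, and a monotone stepsize with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. All their messages are current, and they leave asynchronous operation open.

Here we allow arbitrary deterministic row-stochastic weights and arbitrary deterministic delays. The noise is a martingale difference sequence with bounded conditional $p$th moments, and $\sum\alpha_k^p<\infty$ for some $p\in(1,2]$. Our main result, Proposition 1, shows that switching the noise off at a late time changes the entire trajectory by a uniformly small amount. The estimate involves neither the connectivity nor the delays. It yields a necessary and sufficient condition for almost sure consensus.

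We then apply this condition to uniformly strongly connected networks of $m$ agents, in which the incoming weights of each agent sum to at most $r$. Suppose that the stepsize accumulated during a delay is at most $d_k$, where $d_k$ satisfies mild monotonicity conditions. Proposition 2 shows that almost sure consensus is guaranteed over this class exactly when

$$\sum_k\frac{\alpha_k}{d_k}\,e^{-mr d_k/2}=\infty .$$

The theorem of [1] is a special case, with no delays and $d_k\equiv1$.

The closest later work is that of Huang [2]. He removed double stochasticity and identified ergodicity of backward products as the property behind mean square consensus. We take from him the idea of separating ergodicity from the noise. His delays are bounded, as are those in [3, 4], and bounded delays can be absorbed into an enlarged state. With unbounded delays, no state of fixed dimension does this. Other results on noisy consensus include [5, 6, 7], and [8] treats growing intercommunication intervals in balanced networks. Some of these papers allow correlated noise or graphs adapted to the noise, which we do not.

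Unbounded delays have also been studied in general stochastic approximation. The results of [9] concern maps with a unique fixed point, whereas consensus has a line of fixed points. In [10], the stepsize accumulated during a delay tends to zero, whereas here it may tend to infinity. For noise-free agreement under delays see [11, 12, 13]; in particular, [11] shows that unbounded delays can prevent agreement. Our maximal inequality combines two known techniques: random nets [14], and chaining with a truncation level that changes with the scale [15, 16].

Section 2 sets up the model and analyzes it without noise. Section 3 proves the maximal inequality and the two propositions. Section 4 lists what remains open.

**Notation and Basic Notions.** The vector of ones is $\mathbf 1$, and $\|x\|=\max_i|x_i|$. For a random variable $W$, we write $\|W\|_p=(E|W|^p)^{1/p}$. A vector sequence *reaches a consensus* if it converges to a multiple of $\mathbf 1$. The letter $C$ denotes a positive constant that may change from line to line.

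## 2 Distributed Model

### 2.1 Problem Formulation

There are $m\ge2$ agents, with scalar values $x_i(k)$. At iteration $k$, agent $i$ receives the value that agent $j$ held at a time $\tau_{ij}(k)\in\{0,\dots,k\}$, corrupted by the noise $\zeta_{ij}(k)$ of that transmission. It sets

$$x_i(k+1)=x_i(k)-\alpha_k\sum_{j\ne i}w_{ij}(k)\big(x_i(k)-x_j(\tau_{ij}(k))-\zeta_{ij}(k)\big).\tag{1}$$

The numbers $\alpha_k$, $w_{ij}(k)$ and $\tau_{ij}(k)$ are deterministic. We fix $r\in(0,1]$ and $p\in(1,2]$, and write $\xi_i(k)=\sum_{j\neq i}w_{ij}(k)\zeta_{ij}(k)$.

**Assumption 1.** *For all $i$ and $k$, the weights are nonnegative and $\sum_{j\ne i}w_{ij}(k)\le r$.*

**Assumption 2.** *We have $\alpha_k\in(0,1]$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^p<\infty$.*

In place of transition matrices, we use a random walk on the *sites* $(i,k)$ that runs backward in time. From $(i,k+1)$, it moves to $(j,\tau_{ij}(k))$ with probability $\alpha_kw_{ij}(k)$, and to $(i,k)$ with the remaining probability. It ends at time $0$. Let $G(v,u)$ be the probability that the walk started at $v$ visits $u$. Induction on $k$ gives, for $v=(i,k)$,

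$$x_i(k)=\sum_jG(v,(j,0))\,x_j(0)+\sum_{s<k}\alpha_s\sum_jG(v,(j,s+1))\,\xi_j(s).\tag{2}$$

The walk visits at most one site of each time, so

$$\sum_jG(v,(j,s))\le1,\quad\text{with equality for }s=0.\tag{3}$$

We call the system *ergodic* if $x(k)$ reaches a consensus for every deterministic $x(0)$ and every deterministic array $\zeta$ with finitely many nonzero entries. The *input sites* are the sites $(j,0)$, together with the sites $(j,s+1)$ such that agent $j$ has a positive incoming weight at iteration $s$. By (2), ergodicity means that for each input site $(j,s)$ the limit

$$\pi_j(s)=\lim_{k\to\infty}G((i,k),(j,s))$$

exists and does not depend on $i$. At the other sites we set $\pi_j(s)=0$.

Our main result needs no further condition on the network. The next two assumptions serve only to verify ergodicity. They are stated in the clock $t_k=\sum_{s<k}\alpha_s$.

**Assumption 3.** *There are $b,c>0$ such that, for every nonempty proper set $S$ of agents,*

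$$\sum_{l=s}^{k-1}\alpha_l\sum_{i\in S,\ j\notin S}w_{ij}(l)\ge c\qquad\text{whenever }t_k-t_s\ge b.$$

This is weaker than the conditions of [1]. There, the stepsize is non-increasing, and each block of $B$ iterations contains a link into $S$ of weight at least $\eta$. Such a link contributes at least $\eta/B$ times the total stepsize of the following block. The sum above is therefore at least $(\eta/B)(t_k-t_s-2B)$, and we may take $b=3B$ and $c=\eta$.

A *delay budget* is a non-decreasing sequence $d_k\ge1$ such that $t_k-d_k$ is non-decreasing for all large $k$.

**Assumption 4.** *For a given delay budget, $t_k-t_{\tau_{ij}(k)}\le d_k$ for all $i,j,k$.*

We call $t_k-t_{\tau_{ij}(k)}$ the *age* of the message, and we define

$$\kappa=\frac{mr}{2},\qquad H_k=\sum_{l<k}\frac{\alpha_l}{d_l}\,e^{-\kappa d_l},\qquad H_\infty=\lim_{k\to\infty}H_k.$$

### 2.2 Preliminary Results

A sequence $z(k)$ is *noise-free from time $s$* if it satisfies (1) with $\zeta=0$ for all $k\ge s$. Each value after time $s$ is then a convex combination of earlier values.

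**Lemma 1.** *Let Assumptions 1–4 hold, and let $H_\infty=\infty$. There are $C,\nu>0$ with the following property. If $z$ is noise-free from time $s$ and takes values in $[0,1]$, then for all $k\ge s$,*

$$\sup_{l\ge k,\,i}z_i(l)-\inf_{l\ge k,\,i}z_i(l)\le Ce^{-\nu(H_k-H_s)}.$$

*Proof.* The constants below do not depend on $s$, $k$ or $z$. At the cost of a constant factor, we may take $s$ so large that $\sum_{k\ge s}\alpha_k^2\le1/4$ and $t_k-d_k$ is non-decreasing for $k\ge s$. The numbers $\beta_k=-\log(1-r\alpha_k)$ then satisfy

$$\sum_{l=k}^{k'-1}\beta_l\le r(t_{k'}-t_k)+1\qquad\text{for }k'\ge k\ge s.\tag{4}$$

*Step 1: windows.* We have $t_k-d_k\to\infty$, since otherwise $d_k\ge t_k-C$ and $H_\infty<\infty$. Let $N(k)$ be the first $k'\ge k$ with $t_{k'}-d_{k'}\ge t_k$. The map $N$ is non-decreasing, and

$$t_{N(k)}-t_k\le d_{N(k)}+1.$$

Iterations from $N(k)$ on use only values from time $k$ or later. Hence the largest and the smallest values from time $k$ on are attained during $[k,N(k)]$.

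Put $K_0=s$ and $J_n=N(K_n)$, and let $K_{n+1}$ be the first $k$ with $t_k\ge t_{J_n}+b$. Let $\ell_n=d_{J_n}$, which is non-decreasing in $n$. *Window $n$* is the interval $[K_n,K_{n+1}]$, and

$$t_{K_{n+1}}-t_{K_n}\le\ell_n+b+2.$$

Let $U_n$ and $L_n$ be the largest and smallest values of $z$ from time $K_n$ on. Set $D_n=U_n-L_n$ and $\delta_n=1-D_n/D_{n-1}$.

For $J_n\le k<J_{n+1}$, we have $d_k\ge\ell_n$ and $d_k>t_k-t_{K_{n+1}}\ge t_k-t_{J_n}-b-1$. Therefore

$$H_{J_{n+1}}-H_{J_n}\le\frac1{\ell_n}\int_0^\infty e^{-\kappa\max\{\ell_n,\;t-b-2\}}\,dt\le Ce^{-\kappa\ell_n}.$$

Similarly, $H_{J_0}-H_s\le C$. Since $D_M\le\exp(-\sum_{n=1}^M\delta_n)$, it suffices to prove that

$$\sum_{n=0}^Me^{-\kappa\ell_n}\le C+C\sum_{n=1}^M\delta_n\qquad\text{whenever }D_M>0.\tag{5}$$

*Step 2: distances to the extremes.* Fix $1\le n<M$, and define

$$y_i^+(k)=\frac{2(U_{n-1}-z_i(k))}{D_{n-1}},\qquad y_i^-(k)=2-y_i^+(k).$$

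These numbers lie in $[0,2]$ for $k\ge K_{n-1}$. Let $\delta_n^\pm$ be the minimum of $y_i^\pm(k)$ over all agents and over window $n$. Since $U_n$ and $L_n$ are attained in this window, $\delta_n^++\delta_n^-=2\delta_n$. For either sign and for $k\ge K_n$,

$$y_i(k+1)\ge e^{-\beta_k}y_i(k)+\alpha_k\sum_{j\neq i}w_{ij}(k)\,y_j(\tau_{ij}(k)),\tag{6}$$

and all terms on the right are nonnegative.

Let $S$ be a nonempty proper set of agents. By Assumption 3, some $i\in S$ and $j\notin S$ satisfy $\sum_{k=J_n}^{K_{n+1}-1}\alpha_kw_{ij}(k)\ge c/m^2$. These iterations read only values from window $n$. By (4) and (6), this pair satisfies

$$y_i(K_{n+1})\ge\theta\min_{K_n\le k\le K_{n+1}}y_j(k),\qquad\theta=\min\Big\{\frac12,\ \frac c{m^2}e^{-r(b+1)-1}\Big\}.\tag{7}$$

Let $\chi_n=1$ if there are a sign and a time $k$ in window $n$ such that $y_i(k)\ge\theta$ for all $i$. Otherwise let $\chi_n=0$. In the first case $N(k)\le J_{n+1}$, so (4) and (6) give

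$$y_i(l)\ge\theta e^{-r(\ell_{n+1}+1)-1}\qquad\text{for all $i$ and all }l\in[k,N(k)].$$

The same bound then holds for all $l\ge k$. Since $D_{n-1}-D_{n+1}\le D_{n-1}(\delta_n+\delta_{n+1})$, we obtain

$$\chi_ne^{-r\ell_{n+1}}\le C(\delta_n+\delta_{n+1}).\tag{8}$$

*Step 3: two agents.* Suppose that $m=2$ and $\chi_n=0$. At each time in the window, one agent has $y^+<\theta$ and the other has $y^+>3/2$. One iteration changes $y^+$ by at most $2r\alpha_k\le1$, so the agents never exchange these roles. This contradicts (7), with $S$ consisting of the first agent. Thus $\chi_n=1$ for every $n$. Since $\kappa=r$ in this case, (5) follows from (8).

*Step 4: three or more agents.* Let $\Lambda_n=\kappa\ell_n+A$ and $\varepsilon_n=e^{-\Lambda_n}$, where $A>0$ is chosen below. Define

$$\varphi_n(y)=-\log\min\{1,\max\{y,\varepsilon_n\}\}\qquad\text{for }y\ge0.$$

This function is non-increasing and $(1/\varepsilon_n)$-Lipschitz. It equals $\Lambda_n$ at $0$ and vanishes on $[1,\infty)$. Moreover,

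$$\varphi_n(\lambda y)\le\varphi_n(y)+\log(1/\lambda)\quad\text{for }0<\lambda\le1,\qquad\varphi_{n+1}\le\varphi_n+\Lambda_{n+1}-\Lambda_n.$$

Consider the $2m$ sequences $\varphi_n(y_i^\pm(k))$ over window $n$. Let $\Psi_n$ be their sum at time $K_n$, and let $\Psi_n'$ be their sum at time $K_{n+1}$.

We first bound their increases. By (6), each sequence increases by at most $\beta_k$ at iteration $k$. Of the two sequences of agent $i$, at least one is zero at time $k+1$, because $y_i^++y_i^-=2$. So at most $m$ sequences increase at any iteration. By (4), the total increase over the window is at most

$$2\kappa\ell_n+C_1,\qquad C_1=m(r(b+2)+1).$$

We next bound their decreases. Fix a sign. Let $g_j$ be the largest value of the sequence of agent $j$ in the window, and let $f_j$ be its final value. We claim that the intervals $(f_j,\,g_j+\log(1/\theta)]$ cover $(\min_jf_j,\,\max_jg_j]$.

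Take $\lambda$ in the latter interval, and let $S=\{i:f_i\ge\lambda\}$. This set is proper. If it is empty, the interval of an agent with the largest $g_j$ contains $\lambda$. Otherwise, (7) gives $i\in S$ and $j\notin S$ with

$$f_j<\lambda\le f_i\le g_j+\log(1/\theta).$$

This proves the claim. The total decrease of the sequences of this sign is therefore at least

$$\sum_j(g_j-f_j)\ge\max_jg_j-\min_jf_j-m\log(1/\theta).$$

Here $\max_jg_j=\varphi_n(\delta_n^\pm)\ge\Lambda_n-\delta_n^\pm/\varepsilon_n$. Also $\min_jf_j\le\Lambda_n\chi_n$. Indeed, if $\chi_n=0$, then some agent ends the window with $y^\mp<\theta$, and hence with $y^\pm>1$.

Choose $A=(C_1+1)/2+m\log(1/\theta)$. Subtracting the decreases from the increases gives

$$\Psi_n'-\Psi_n\le-1+2\delta_n/\varepsilon_n+2\Lambda_n\chi_n.$$

At time $K_{n+1}$, the distances defined for window $n+1$ are at least $y_i^\pm(K_{n+1})-\delta_n^\pm\ge0$. Hence

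$$\Psi_{n+1}\le\Psi_n'+2m\delta_n/\varepsilon_n+2m(\Lambda_{n+1}-\Lambda_n).$$

Add the last two inequalities and multiply by $\varepsilon_{n+1}\le\varepsilon_n$. Using $\varepsilon_{n+1}(\Lambda_{n+1}-\Lambda_n)\le\varepsilon_n-\varepsilon_{n+1}$, we get

$$\varepsilon_{n+1}\le\varepsilon_n\Psi_n-\varepsilon_{n+1}\Psi_{n+1}+(2m+2)\delta_n+2m(\varepsilon_n-\varepsilon_{n+1})+2\chi_n\Lambda_{n+1}\varepsilon_{n+1}.$$

Since $m\ge3$, we have $\kappa\ge3r/2$, and so $\Lambda_{n+1}\varepsilon_{n+1}\le Ce^{-r\ell_{n+1}}$. The last term is thus controlled by (8). Summing over $1\le n<M$, and using $\varepsilon_1\Psi_1\le2m\Lambda_1e^{-\Lambda_1}\le m$, we obtain (5). **Q.E.D.**

The next lemma shows that the condition $H_\infty=\infty$ cannot be relaxed. It uses the *ring*, in which agents are numbered modulo $m$, $w_{i,i-1}(k)=r$, and all other weights are zero. If $m=2$, we switch the ring off at the finitely many $k$ with $r\alpha_k=1/2$. Completed by self-weights, the weight matrices are doubly stochastic, and Assumptions 1 and 3 hold.

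**Lemma 2.** *Let Assumption 2 hold, and let $H_\infty<\infty$ for a given delay budget. On the ring, there are delays satisfying Assumption 4, and a sequence $z$ that is noise-free from time $0$, such that*

$$\limsup_{k\to\infty}\big(\max_iz_i(k)-\min_iz_i(k)\big)\ge\tfrac12 .$$

*The delays may be taken to vanish up to any prescribed time.*

*Proof.* We use only that $d_k$ is non-decreasing. This gives $t_ke^{-\kappa d_k}/d_k\le H_\infty$, so $d_k\ge(\log t_k)/C$ for large $k$. Replacing $d_k$ by $\min\{d_k,\,1+(2/\kappa)\log(1+t_k)\}$ keeps $H_\infty$ finite. We may therefore assume that $d_k$ lies between two positive multiples of $\log t_k$ for large $k$.

Let $k_0$ be large. The constants below do not depend on it. Before $k_0$ there are no delays. These iterations multiply the first Fourier mode by the nonzero numbers $1-r\alpha_k+r\alpha_k\exp(2\pi\sqrt{-1}/m)$, or by $1$ when the ring is off. Hence we can choose $z(0)$ so that $z(k_0)$ has minimum $0$ and maximum $1$. Later iterations read no value from before $k_0$, so all later values lie in $[0,1]$.

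*Step 1: preparation.* A *round* is a run of iterations of total stepsize between $T_1=r^{-1}\log(10m)$ and $T_1+1$. An agent that reads one fixed value throughout a round ends within $1/(10m)$ of it.

In each of $m-1$ rounds, let every agent read the largest value its predecessor has held between $k_0$ and the start of the round. In $m-1$ further rounds, use the smallest value instead. Every agent has now held a value within $(m-1)/(10m)$ of $1$, and another within the same distance of $0$. We call these its *stored values*.

One more round brings each agent within $1/10$ of whichever of $0$ and $1$ we prescribe. Let $s_0$ be the time at which this round ends. Then $t_{s_0}-t_{k_0}\le T:=(2m-1)(T_1+1)$. For large $k_0$, all ages so far are within the budget.

*Step 2: the schedule.* For $h\ge0$, let $a_h=d_{s_h}$, and let $s_{h+1}$ be the last $k$ with $t_k-t_{s_h}\le(a_h-T)/2$. For $h<0$, put $s_h=s_0$. For large $k_0$, we have $a_h\le a_{h+1}\le Ca_h$ and $t_{s_{h+1}}-t_{s_h}\ge a_h/4$. Hence $H_{s_{h+1}}-H_{s_h}\ge e^{-\kappa a_{h+1}}/C$, and

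$$\sum_{h\ge0}e^{-\kappa a_h}\to0\qquad\text{as }k_0\to\infty.\tag{9}$$

Write $\Pi(s,k)=\prod_{l=s}^{k-1}(1-r\alpha_l)$. For $h\ge0$,

$$\Pi(s_h,s_{h+2})\le Ce^{-ra_h},\qquad\Pi(s_h,s_{h+m})\le Ce^{-\kappa a_h}.\tag{10}$$

For $h>-m$ with $h\equiv2i\pmod m$, *phase $(i,h)$* of agent $i$ consists of the iterations $s_h\le k<s_{h+m}$. Its *target* is $1$ if $h\equiv2i\pmod{2m}$, and $0$ otherwise. The phases of an agent partition the iterations from $s_0$ on, and their targets alternate. In the last round of Step 1, we prescribe to each agent the target of its first phase.

In phase $(i,h)$, put $n=h+m-2$.

- If $n\le0$, agent $i$ reads the stored value of agent $i-1$ that is close to the target.
- If $n\ge1$, it reads $z_{i-1}(\min\{k,s_n\})$. This value belongs to phase $(i-1,h-2)$, which has the same target and ends at time $s_n$.

For $n\ge0$ and $s_n\le k<s_{n+2}$, the definition of the times $s_h$ gives $t_k-t_{s_n}\le d_k-T$. Stored values are read only before $s_2$. Assumption 4 therefore holds.

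*Step 3: the targets are approached.* For phase $(i,h)$ and $s_h\le k\le s_{h+m}$, let $u(k)$ be the distance from $z_i(k)$ to the target. For $h\le0$, induction on $h$ gives $u(k)\le1/10$. For $h\ge1$, we claim that

$$u(k)\le\omega_h+2\Pi(s_h,k),\qquad\omega_h=\frac1{10}+2\sum_{n=1}^{h-2}\Pi(s_n,s_{n+m}).\tag{11}$$

For $h=1,2$, the values read are within $1/10$ of the target, so (11) holds. Let $h\ge3$. By induction, the value read at iteration $l$ is within $\omega_h+2\Pi(s_{h-2},l)$ of the target. Since $r\alpha_l\le1/2$,

$$\begin{aligned}u(k)&\le\omega_h+\Pi(s_h,k)+2\sum_{l=s_h}^{k-1}r\alpha_l\,\Pi(s_{h-2},l)\,\Pi(l+1,k)\\&\le\omega_h+\Pi(s_h,k)\big[1+4r(t_k-t_{s_h})\Pi(s_{h-2},s_h)\big].\end{aligned}$$

By (10), the bracket is at most $1+Ca_{h-2}e^{-ra_{h-2}}$. This is at most $2$ for large $k_0$, which proves (11).

At time $s_{h+m}$, with $h\ge1$, agent $i$ ends phase $(i,h)$. Agent $i-1$ has by then been in phase $(i-1,h+m-2)$, which has the opposite target, since time $s_{h+m-2}$. By (9)–(11), both agents are within $1/4$ of their targets when $k_0$ is large. Their values thus differ by at least $1/2$. **Q.E.D.**

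### 2.3 Link Noise

**Assumption 5.** *There are a filtration $\{\mathcal F_k\}$ and a constant $\sigma>0$ such that:*

*(a) $x(0)$ is $\mathcal F_0$-measurable and $E\|x(0)\|^p<\infty$;*

*(b) $\zeta_{ij}(k)$ is $\mathcal F_{k+1}$-measurable and $E[\zeta_{ij}(k)\mid\mathcal F_k]=0$;*

*(c) $E[\,|\zeta_{ij}(k)|^p\mid\mathcal F_k]\le\sigma^p$.*

Noises on different links at the same time may depend on each other in any way. Centered noise with bounded variance that is independent across time and of $x(0)$, as used in the proofs of [1], satisfies (b) and (c) with $p=2$. By Minkowski's inequality,

$$E[\,|\xi_i(k)|^p\mid\mathcal F_k]\le(r\sigma)^p.\tag{12}$$

## 3 Convergence Results

### 3.1 A Maximal Inequality

The sum in (2) is not a martingale in $k$, because its coefficients change with $k$. We show that it nevertheless satisfies an inequality of Doob's type.

Let $\Omega$ be a finite set of sites, divided into layers $\Omega_1,\dots,\Omega_N$. Consider any Markov chain on $\Omega$ that, at each step, either moves to an earlier layer or is killed. For $S\subseteq\Omega$, let $R_S(v,u)$ be the probability that the chain started at $v$ visits $u$ strictly before it first enters $S$. The starting site counts as a visit, so $R_S(v,\cdot)=0$ for $v\in S$. We write $R_Sf(v)=\sum_uR_S(v,u)f(u)$ and $G=R_\varnothing$. As in (3),

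$$\sum_{u\in\Omega_k}R_S(v,u)\le1.\tag{13}$$

We first find small sets that the chain cannot avoid for long.

**Lemma 3.** *Let $\mu$ be a probability vector on $\Omega$. There are sets $\varnothing=S_0\subseteq S_1\subseteq\cdots$ such that $|S_j|\le16^{j+2}$ and $R_{S_j}\mu(v)\le4^{-j}$ for all $v$.*

*Proof.* The case $j=0$ is clear. Fix $j\ge1$ and let $n=8\cdot16^j$. Put each site $u$ into a random set $S$ independently, with probability $1-e^{-n\mu_u}$. Along a fixed path $u_0,u_1,\dots$, the expected mass collected before entering $S$ is

$$\sum_l\mu_{u_l}e^{-n(\mu_{u_0}+\dots+\mu_{u_l})}\le\int_0^\infty e^{-nt}\,dt=\frac1n.$$

Hence $f=R_S\mu$ satisfies $E\sum_v\mu_vf(v)\le1/n$. Also $E|S|\le n$. We can therefore fix $S$ with $|S|\le2n$ and $\sum_v\mu_vf(v)\le2/n$.

Let $a=4^{-j}/2$ and $Z=\{v:f(v)>a\}$. Then $\mu(Z)\le2/(na)=a$. From any starting site, the chain collects mass at most $\mu(Z)$ before it first lies outside $Z$, because it never revisits a site. From that moment until it enters $S$, it collects expected mass at most $a$. Thus $f\le2a=4^{-j}$ everywhere.

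Let $S_j$ be the union of the sets found for $1,\dots,j$. Enlarging $S$ only decreases $R_S$, so these sets have the required properties. **Q.E.D.**

**Lemma 4.** *Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_N$ be a filtration. For $u\in\Omega_k$, let $Y_u$ be $\mathcal G_k$-measurable, with*

$$E[Y_u\mid\mathcal G_{k-1}]=0,\qquad E[\,|Y_u|^p\mid\mathcal G_{k-1}]\le\mu_u,$$

*where the $\mu_u$ are deterministic. Then, for an absolute constant $C_0$,*

$$E\max_{v\in\Omega}|GY(v)|^p\le C_0\sum_{u\in\Omega}\mu_u.$$

*Proof.* By scaling, we may assume that $\sum_u\mu_u=1$. Take the sets of Lemma 3 and write $R_j=R_{S_j}$. We use twice the following consequence of Markov's inequality:

$$W\ge0,\quad Ee^W\le K\quad\Longrightarrow\quad\|W\|_p\le\|W\|_2\le\log K+2.\tag{14}$$

For $u\in\Omega_k$ and $j\ge0$, define

$$Y_u^j=Y_u1_{\{|Y_u|\le2^{-j}\}}-E\big[Y_u1_{\{|Y_u|\le2^{-j}\}}\mid\mathcal G_{k-1}\big].$$

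Then $|Y_u^j|\le2^{1-j}$, and the conditional variance of $Y_u^j$ is at most $\mu_u$. Since $R_jY^j\to0$, telescoping gives

$$GY=G(Y-Y^0)+\sum_{j\ge0}(R_j-R_{j+1})Y^j+\sum_{j\ge1}R_j(Y^{j-1}-Y^j).\tag{15}$$

We bound the three parts in turn.

*The first part.* Let $Z_k=\max_{u\in\Omega_k}|Y_u|1_{\{|Y_u|>1\}}$ and $T_k=Z_1+\dots+Z_k$. The conditional means of $Z_k$ and of $Z_k^p$ given $\mathcal G_{k-1}$ are at most $\mu(\Omega_k)$. In particular, $ET_k\le1$, and so $ET_k^{p-1}\le1$. From

$$T_k^p-T_{k-1}^p\le p\,(T_{k-1}^{p-1}Z_k+Z_k^p)$$

we obtain $ET_N^p\le2p\le4$. For $u\in\Omega_k$ we have $|Y_u-Y_u^0|\le Z_k+\mu_u$. By (13), it follows that $\max_v|G(Y-Y^0)(v)|\le T_N+1$. This has $L^p$ norm at most $5$.

*The second part.* Apply the Markov property at the first entry into $S_{j+1}$. It shows that $(R_j-R_{j+1})(v,\cdot)$ is a combination of the rows $R_j(w,\cdot)$, $w\in S_{j+1}$, with nonnegative coefficients of sum at most $1$. Hence

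$$\max_v|(R_j-R_{j+1})Y^j(v)|\le A_j:=\max_{w\in S_{j+1}}|R_jY^j(w)|,$$

where an empty maximum is zero.

Fix $w$. The variable $2^{j-1}R_jY^j(w)$ is a sum of martingale differences, one for each layer. By (13), each is at most $1$ in absolute value. By (13) and the Cauchy–Schwarz inequality, their conditional variances have deterministic bounds with sum $4^{j-1}R_j\mu(w)\le1/4$. Since $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning gives

$$E\exp\big(\pm2^{j-1}R_jY^j(w)\big)\le e^{1/4}.$$

Thus $E\exp(2^{j-1}A_j)\le1+2e^{1/4}16^{j+3}$. By (14), $\|A_j\|_p\le C(j+1)2^{-j}$.

*The third part.* Fix $j\ge1$ and let $I_u=1_{\{|Y_u|>2^{-j}\}}$. The conditional mean of $I_u$ is at most $4^j\mu_u$. Hence

$$|Y_u^{j-1}-Y_u^j|\le2^{1-j}(I_u+4^j\mu_u),$$

and consequently

$$\max_v|R_j(Y^{j-1}-Y^j)(v)|\le2^{1-j}(Q_j+1),\qquad Q_j:=\max_vR_jI(v).$$

Let $V_w=\sum_{u\ne w}R_j(w,u)I_u$. This involves only layers earlier than that of $w$. For a fixed realization of $I$, stop the chain at its first site $w$ with $I_w=1$. The Markov property shows that $Q_j\le\max_{w:I_w=1}(1+V_w)$. Therefore

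$$e^{Q_j}\le1+e\sum_wI_we^{V_w}.$$

By (13), each layer contributes a number in $[0,1]$ to $V_w$. Since $e^x\le1+(e-1)x$ on $[0,1]$, successive conditioning gives

$$Ee^{V_w}\le\exp\big((e-1)4^jR_j\mu(w)\big)\le e^{e-1}.$$

Conditioning on the layers before that of $w$ gives $E[I_we^{V_w}]\le4^j\mu_we^{e-1}$. Hence $Ee^{Q_j}\le1+e^e4^j$. By (14), $\|Q_j\|_p\le Cj$.

All constants in this proof are absolute, and $\sum_j(j+1)2^{-j}<\infty$. The result follows from (15) and the triangle inequality. **Q.E.D.**

### 3.2 Almost Sure Convergence

Let $x^K(k)$ be the trajectory of (1) obtained by replacing $\zeta(k)$ with zero for all $k\ge K$. Define

$$\Delta_K=\sup_{k\ge0}\|x(k)-x^K(k)\|.$$

Our main result assumes nothing about the connectivity or the size of the delays.

**Proposition 1.** *Let Assumptions 1, 2 and 5 hold, with arbitrary deterministic times $\tau_{ij}(k)\le k$.*

*(a) We have $\Delta_K\to0$ almost surely, and*

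$$E\Delta_K^p\le C_0\,m\,(r\sigma)^p\sum_{k\ge K}\alpha_k^p.\tag{16}$$

*(b) If the system is ergodic, then $\sup_{l\ge k}\|x(l)-\gamma\mathbf 1\|\to0$ almost surely and in $L^p$, where*

$$\gamma=\pi(0)^Tx(0)+\sum_{k\ge0}\alpha_k\,\pi(k+1)^T\xi(k).\tag{17}$$

*The vector $\pi(0)$ is stochastic, and $E\gamma=\pi(0)^TEx(0)$. If $p=2$, then*

$$\operatorname{Var}(\gamma)\le\max_i\operatorname{Var}(x_i(0))+r^2\sigma^2\sum_{k\ge0}\alpha_k^2.$$

*(c) If the system is not ergodic, there are an initial vector and a noise satisfying Assumption 5 for which a consensus is reached with probability zero.*

*Proof.* (a) Consider the sites with times $K+1,\dots,K+N$, with one layer for each time. Kill the backward walk when it leaves this set. By (2), on these sites $x-x^K=GY$, where $Y_{(i,k+1)}=\alpha_k\xi_i(k)$. By (12), Lemma 4 applies with $\mu_{(i,k+1)}=(\alpha_kr\sigma)^p$. Letting $N\to\infty$ gives (16).

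For $K'\ge K$, the sequence $x^{K'}-x^K$ agrees with $x-x^K$ up to time $K'$ and is noise-free from then on. It is therefore bounded by $\Delta_K$, and

$$\Delta_{K'}\le2\Delta_K.\tag{18}$$

By (16), $\Delta_K\to0$ almost surely along a subsequence. By (18), the whole sequence tends to zero.

(b) By (2) and ergodicity, $x^K(k)\to\gamma_K\mathbf 1$ for every realization, where $\gamma_K$ is the expression (17) with the sum restricted to $k<K$. Since $|\gamma_K-\gamma_{K'}|\le\Delta_K+\Delta_{K'}$, the sequence $\gamma_K$ converges almost surely and in $L^p$. Its limit $\gamma$ satisfies $|\gamma-\gamma_K|\le\Delta_K$. Hence, for every $K$,

$$\limsup_{k\to\infty}\|x(k)-\gamma\mathbf 1\|\le2\Delta_K.$$

This proves almost sure convergence. Convergence of the supremum in $L^p$ follows by domination, because $\sup_k\|x(k)\|\le\|x(0)\|+\Delta_0$.

By (3), $\pi(0)$ is stochastic, and each $\pi(k)$ is nonnegative with sum at most $1$. The terms of the series in (17) are martingale differences, which gives the mean. For $p=2$, they are orthogonal to each other and to $\pi(0)^Tx(0)$. By (12), their variances are at most $\alpha_k^2r^2\sigma^2$. Finally, $\operatorname{Var}(\pi(0)^Tx(0))\le\max_i\operatorname{Var}(x_i(0))$ by convexity.

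(c) For some input site $u$, the vectors $(G((i,k),u))_{i}$ do not reach a consensus. If $u=(j,0)$, let $x(0)$ be the $j$th unit vector and use no noise. If $u=(j,s+1)$, let $x(0)=0$. Put the noise $\pm\sigma$, with a fair random sign, on one link of positive weight into agent $j$ at iteration $s$, and use no other noise. In both cases, (2) shows that $x_i(k)$ is a fixed nonzero multiple of $G((i,k),u)$. **Q.E.D.**

*Remark 1.* Uncoordinated stepsizes $\alpha_{i,k}\le\alpha_k$ are covered by absorbing the ratio $\alpha_{i,k}/\alpha_k$ into the weights. Random weights and delays that are independent of $x(0)$ and of the noise are covered by conditioning on them.

*Remark 2.* The factor $m$ in (16) has the right order. On the ring, let the noises at iteration $0$ be independent, equal to $\pm\sigma m^{1/p}$ with probability $1/(2m)$ each, and zero otherwise. Then $E\Delta_0^p\ge\frac m2(r\sigma\alpha_0)^p$.

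*Remark 3.* Ergodicity still gives almost sure consensus when the noise grows with the state. Replace $\sigma$ in Assumption 5(c) by $\sigma M_k$, where $M_k=1+\max_{s\le k}\|x(s)\|$. For $k\ge K$, the noise $\zeta(k)1_{\{M_k\le2M_K\}}/M_K$ satisfies the original assumption with $2\sigma$. By (16), the supremum $\tilde\Delta_K$ of the response to this noise tends to zero in probability. On the event $\{\tilde\Delta_K\le1\}$, induction on $k$ gives $M_k\le2M_K$ for all $k$, and so $\Delta_K=M_K\tilde\Delta_K$. Hence $\sup_kM_k<\infty$ almost surely, and $\Delta_K\to0$ in probability. The argument then continues from (18).

### 3.3 Admissible Delays

We now combine Proposition 1 with the results of Section 2.2.

**Proposition 2.** *Fix $m\ge2$, $r\in(0,1]$, a stepsize satisfying Assumption 2, and a delay budget.*

*(a) Suppose that $H_\infty=\infty$. Under Assumptions 1 and 3–5, all conclusions of Proposition 1(b) hold. If $p=2$, there are $C,\nu>0$ such that, for all $i$ and $k$,*

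$$E(x_i(k)-\gamma)^2\le C\Big(e^{-2\nu H_k}+\sum_{s<k}\alpha_s^2e^{-2\nu(H_k-H_s)}+\sum_{s\ge k}\alpha_s^2\Big).\tag{19}$$

*(b) Suppose that $H_\infty<\infty$. On the ring, there are delays satisfying Assumption 4 with the following property. For any fixed noise process and Lebesgue-almost every initial vector, the probability that $\max_ix_i(k)-\min_ix_i(k)\to0$ is zero.*

*Proof.* (a) The sequence $z_i(k)=G((i,k),(j,s))$ takes values in $[0,1]$ and is noise-free from time $s$. By Lemma 1, the system is ergodic, and for every input site and $k\ge s$,

$$|G((i,k),(j,s))-\pi_j(s)|\le Ce^{-\nu(H_k-H_s)}.$$

Thus Proposition 1(b) applies. For $p=2$, subtract (17) from (2). The terms belonging to different times are orthogonal, and $H_{s+1}-H_s\le1$. This gives (19).

(b) Take the delays of Lemma 2. The initial vectors for which the noise-free disagreement tends to zero form a proper subspace of $\mathbb R^m$. Fix a realization of the noise. By linearity, the initial vectors for which the disagreement tends to zero form either the empty set or a translate of that subspace. This set has measure zero, and Fubini's theorem completes the proof. **Q.E.D.**

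Under the assumptions of [1], there are no delays, and we may take $d_k\equiv1$, $p=2$ and $r=1-\eta$. Double stochasticity gives $\pi(0)=\mathbf 1/m$. Proposition 2(a) then recovers the almost sure convergence, the mean and the variance bound of Lemma 5 and Proposition 2 in [1].

For the usual stepsizes, the test takes an explicit form. In both examples, "guaranteed" refers to all networks and noises satisfying Assumptions 1, 3 and 5.

*Example 1.* Let $\alpha_k=(k+1)^{-a}$ with $1/p<a<1$, and suppose that

$$k-\tau_{ij}(k)\le q\,k^a\log k\qquad\text{for large }k.$$

This bound implies that ages are at most $q\log k+O(1)$. Conversely, it holds whenever ages are at most $q\log k$. The series behaves like $\sum_kk^{-a-\kappa q}/\log k$. Hence almost sure consensus is guaranteed exactly when

$$q\le\frac{2(1-a)}{mr}.$$

If $p=2$ and the inequality is strict, then $H_k-H_{\lfloor k/2\rfloor}$ grows at least like a positive power of $k$. In that case, (19) gives $E(x_i(k)-\gamma)^2=O(k^{1-2a})$, the same bound as without delays.

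*Example 2.* Let $\alpha_k=1/(k+1)$, and suppose that $\tau_{ij}(k)\ge k/(\log k)^q$ for large $k$. This corresponds in the same way to $d_k=q\log\log k+O(1)$. The series behaves like $\sum_k1/(k(\log k)^{\kappa q}\log\log k)$. Hence almost sure consensus is guaranteed exactly when $q\le2/(mr)$.

## 4 Conclusion

For deterministic weights and delays, and under the stated moment and stepsize conditions, almost sure consensus for every admissible noise is equivalent to ergodicity. This holds with no bound on the delays, because the maximal inequality does not depend on them. For uniformly strongly connected networks, one series decides whether a delay budget guarantees consensus, and a doubly stochastic ring shows that the test is exact.

Three cases remain outside these results. The series test concerns the worst network in the class, and a particular graph may tolerate larger delays. We have not treated weights or delays that react to the noise. Finally, each transmission carries its own noise term, so the model does not cover a receiver that reuses one stored noisy message.
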